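\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\items}{\mathcal{M}}
\newcommand{\sold}{\mathcal{S}}
\newcommand{\MMS}{\mathrm{MMS}}

\begin{document}

\title{A Short Proof of the Maximin Share Guarantee\\ with Optional Selling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the division of indivisible goods among $n$ agents when each good may also be sold at a known price and the proceeds shared. Utilities are non-negative and additive over goods and money. Feige and Gafni proved that every agent can be guaranteed $\frac23$ of her maximin share (MMS), and, by a further argument, $\frac34$ of it when $n=3$. We derive both statements from one short, self-contained induction. It gives a $\frac{2n}{3n-1}$-MMS allocation for every $n$, which matches their ratio for $n=3$ and slightly exceeds it for every $n\ge4$.
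\end{abstract}

\section{Introduction and Preliminaries}

Heirs who cannot split a painting can still sell it and split the money. Feige and Gafni~\cite{FG} added this possibility to the standard model of fair allocation of indivisible goods. Selling can raise the share that an agent may claim. It also lets agents harm each other in a new way, since one heir may ask to sell a painting that is worth far more than its price to another. Controlling this harm is the main difficulty in their $\frac23$-MMS theorem. We show that a simple invariant controls it.

\subsection{The Fairness Notion}

We use the model of~\cite{FG}. There are $n$ agents and a finite set $\items$ of goods. Good $g$ has a market price $p(g)\ge0$, and a value $v_i(g)\ge0$ for each agent $i$. Every function on goods is extended additively to sets.

An \emph{allocation} partitions $\items$ into a set $\sold$ of sold goods and sets $A_1,\dots,A_n$ of kept goods, and specifies payments $P_1,\dots,P_n\ge0$ that sum to $p(\sold)$. The utility of agent $i$ is $v_i(A_i)+P_i$.

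\begin{definition}[\cite{FG}]
The \emph{maximin share} of agent $i$ is
\[
\MMS_i=\max\ \min_{1\le \ell\le n}\ \bigl(v_i(A_\ell)+P_\ell\bigr),
\]
with the maximum ranging over all allocations. A maximizer is an \emph{MMS partition} of $i$. An allocation is \emph{$\rho$-MMS} if the utility of every agent $i$ is at least $\rho\cdot\MMS_i$.
\end{definition}

Write $\bar v_i(g)=\max\{v_i(g),p(g)\}$. A \emph{bundle} $(B,x)$ is a set of goods together with an amount of money, and its \emph{value} to agent $i$ is $\bar v_i(B)+x$. An agent who receives the bundle attains this utility by selling each $g\in B$ with $p(g)>v_i(g)$ and keeping the proceeds. So it suffices to hand out bundles of high value. Anything left at the end can go to an arbitrary agent.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Every instance with optional selling and $n$ agents with non-negative additive valuations has a $\frac{2n}{3n-1}$-MMS allocation.
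\end{theorem}

The ratio equals $\frac23+\frac{2}{9n-3}$, and is $\frac34$ for $n=3$. Hence Theorem~\ref{thm:main} contains both parts of Theorem~3 of~\cite{FG}. It also supplies the additive $\Omega(\frac1n)$ term that the Lone Divider method gives without selling~\cite{PW}, and that the analysis in~\cite{FG} does not retain. We do not revisit the other results of~\cite{FG}, such as exact MMS for two agents and the envy-based guarantees.

Our proof, like that of~\cite{FG}, uses the Lone Divider method. Two changes shorten it.
\begin{enumerate}
\item Whenever an agent leaves, every remaining agent breaks up one part of her own MMS partition and \emph{rounds down} the values in that part. She therefore always has as many parts as there are agents, and can divide by plain bag-filling.
\item A round sells at most one good for the common pool, and does so before any bundle is proposed. If the divider still needs another sale, we serve one agent directly instead of asking for a partition.
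\end{enumerate}
As a result, we need none of the following components of~\cite{FG}: the four types of loss, canonical partitions and the transformations that produce them, the special treatment of a leftovers bundle in the matching, the separate lemmas for three agents, and the two-agent theorem. The only outside result we use is Hall's marriage theorem.

\section{Related Work}

Table~\ref{tab:results} compares Theorem~\ref{thm:main} with~\cite{FG}, which contains the only earlier proof of the $\frac23$ guarantee in this model that we know of.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{12pt}
\begin{tabular}{lccc}
\toprule
 & $n=3$ & $n=4$ & $n\ge5$\\
\midrule
Feige and Gafni~\cite{FG} & $\frac34$ & $\frac23$ & $\frac23$\\
Theorem~\ref{thm:main} & $\frac34$ & $\frac8{11}$ & $\frac{2n}{3n-1}$\\
\bottomrule
\end{tabular}
\medskip
\caption{MMS guarantees for additive valuations with optional selling.}
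\label{tab:results}
\end{table}

We keep several ideas from~\cite{FG}. A good that satisfies an agent on its own is handled first, by a moving knife on its price. The divider is the agent with the largest share, and she sells only goods whose price is at least about a third of that share. Our bundles of one good plus money from one sale are their singleton bundles.

The Lone Divider method goes back to Steinhaus and Kuhn~\cite{Kuhn}. Its matching step (Lemma~\ref{lem:match} below) is standard; see Aigner-Horev and Segal-Halevi~\cite{AS}. Without selling, Procaccia and Wang~\cite{PW} used the method to obtain the ratio $\frac{2n}{3n-1}$ for odd $n$, and slightly more for even $n$. Barman and Krishnamurthy~\cite{BK} obtained $\frac{2n}{3n-1}$ by a different algorithm. Bag-filling is also a standard tool~\cite{GHSSY,GMT}. Better ratios are now known without selling, including $\frac79$ for all $n$~\cite{HZ} and ratios that tend to $1$ as $n$ grows~\cite{FGr,LLTWZ}.

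In the model of \emph{subjective divisibility}~\cite{BLL}, there are no prices, and each agent has her own set of goods whose fractions are useful to her. Feige~\cite{Feige} proves a $\frac35$-MMS guarantee in that model, and his argument is close to ours in outline. He splits goods in separate steps, outside the divider's partition, and charges such a step to the MMS part containing the split good. He lets the divider proceed when at most one of her divisible goods is of medium size. He also uses auxiliary values that may decrease during the analysis. What we add to the ideas of~\cite{FG,Feige} is the rounding operation of Lemma~\ref{lem:open} and the invariant that it maintains. These remove the need, present in both papers, to pair up medium goods when a partition is built.

\section{Overview of the Proof}

Measure value for an agent in units of half her target. She then needs $2$ units, her MMS is $3-\frac1n$, and her MMS partition accounts for a total of $3n-1$.

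When $k$ agents remain, she will have $k$ \emph{bins} of goods, each worth less than $3$, and a total of at least $3k-1$ in goods and money. Suppose that every good outside the bins is worth at most $1$. Then she can top up each bin to $2$ without reaching $3$. She cannot run out, since $k-1$ bins hold at most $3k-3$, which leaves $2$ for the last.

This allows a loss of $3$ for each agent who leaves. We spend $2$ on the bundle taken by that agent, and $1$ on breaking up a bin and rounding down its values. The same rounding pays for a sale. If a good worth less than $2$ is to be sold at a price above $1$, we break up the bin that contains it. The good is then worth at most $1$, so selling it loses nothing.

\section{Full Proof of $\frac{2n}{3n-1}$-MMS Approximation}

We may assume that all maximin shares are positive. Indeed, agents with share $0$ need nothing, and deleting them lowers neither the other shares (merge parts of an MMS partition) nor the ratio $\frac{2n}{3n-1}$. Set
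\[
t_i=\frac{n}{3n-1}\,\MMS_i>0 .
\]
These numbers stay fixed from now on. Agent $i$ \emph{accepts} a bundle if its value to her is at least $2t_i$. Our goal is to give each agent a bundle that she accepts.

\subsection{The Invariant}

The \emph{pool} $(R,P)$ consists of the goods $R$ that have been neither sold nor handed out, and the money $P\ge0$ that has not been handed out. Initially it is $(\items,0)$.

\begin{definition}
A \emph{$k$-certificate} of agent $i$ for the pool $(R,P)$ consists of weights $0\le w_i(g)\le\bar v_i(g)$ for $g\in R$, and $k$ disjoint, possibly empty subsets of $R$ called \emph{bins}. Goods of $R$ in no bin are \emph{loose}. We require:
\begin{description}
\item[(C1)] $w_i(R)+P\ge(3k-1)t_i$.
\item[(C2)] Every bin has weight less than $3t_i$.
\item[(C3)] Every loose good $g$ has $w_i(g)\le t_i$, or $w_i(g)=2t_i$, or $w_i(g)=p(g)$.
\end{description}
\end{definition}

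\begin{lemma}\label{lem:start}
Every agent has an $n$-certificate for $(\items,0)$.
\end{lemma}
\begin{proof}
Take an MMS partition of agent $i$. Its sold goods are loose, with $w_i(g)=p(g)$, so (C3) holds. Its sets $A_1,\dots,A_n$ are the bins. On $A_\ell$, let $w_i$ be $v_i$, scaled down if necessary so that $w_i(A_\ell)=\min\{v_i(A_\ell),\MMS_i\}$. As $\MMS_i<3t_i$, (C2) holds. Summing $w_i(A_\ell)+P_\ell\ge\MMS_i$ over $\ell$ gives $w_i(\items)\ge n\cdot\MMS_i=(3n-1)t_i$, which is (C1). \qed
\end{proof}

To \emph{open} a bin, agent $i$ rounds every weight in it that exceeds $t_i$ down to the nearest multiple of $t_i$. She then discards the bin, and its goods become loose.

\begin{lemma}\label{lem:open}
Opening a bin preserves (C3), and lowers $w_i(R)$ by less than $t_i$.
\end{lemma}
\begin{proof}
By (C2), each rounded weight becomes $t_i$ or $2t_i$. The other weights in the bin are at most $t_i$, so (C3) holds. If at most one weight is rounded, less than $t_i$ is lost. If two or more are rounded, the goods of the bin keep a weight of at least $2t_i$, and they had less than $3t_i$. \qed
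\end{proof}

\subsection{The Matching Step}

We include a proof of the standard matching lemma.

\begin{lemma}\label{lem:match}
Given $k\ge1$ agents and $k$ bundles, suppose that some agent accepts every bundle. Then a non-empty set of agents can be matched to distinct bundles that they accept, so that no unmatched agent accepts a matched bundle.
\end{lemma}
\begin{proof}
For a set $X$ of bundles, let $N(X)$ be the set of agents who accept some bundle in $X$. Choose an inclusion-minimal non-empty $X$ with $|N(X)|\le|X|$; the set of all bundles satisfies this inequality. Every non-empty $Y\subsetneq X$ has $|N(Y)|>|Y|$. Also $|N(X)|\ge|X|$: this follows from the hypothesis if $|X|=1$, and by taking $|Y|=|X|-1$ otherwise. By Hall's theorem, $X$ can be matched into $N(X)$. Since $|N(X)|=|X|$, every agent in $N(X)$ is matched. \qed
\end{proof}

\subsection{The Induction}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:start} and the case $k=n$ of the next proposition.

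\begin{proposition}\label{prop:main}
If each of $k$ agents has a $k$-certificate for a pool, then, after selling some of its goods, we can give each of them a bundle from the pool that she accepts.
\end{proposition}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. We describe one round, which gives acceptable bundles to some number $s\ge1$ of agents, and which singles out at most one good $f$.

Consider an agent $j$ who is not served in the round. In her certificate from the start of the round, open $s$ bins, including the bin that contains $f$ if there is one. Call the resulting weights $w'_j$. Note that $f$ is now loose, so (C3) applies to $w'_j(f)$. Then delete from the certificate the goods that leave the pool. There are $k-s$ bins left, and (C2) and (C3) hold. By Lemma~\ref{lem:open}, opening cost less than $st_j$. So (C1) holds for $k-s$, and induction completes the proof, provided that for every unserved $j$,
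\begin{equation}\label{eq:loss}
\text{the round decreases } w'_j(R)+P \text{ by at most } 2st_j .
\end{equation}

\medskip\noindent
\textbf{Case 1: some agent accepts a single good $f\in R$.}
Among the agents who accept $f$, let $i$ have the smallest $t_i$. If $p(f)>2t_i$, sell $f$, pay $2t_i$ to $i$, and put the rest of the proceeds in the pool. Otherwise give $f$ to $i$. Here $s=1$.

Since $P$ does not decrease, \eqref{eq:loss} holds if $w'_j(f)\le2t_j$. If $w'_j(f)>2t_j$, then $j$ accepts $f$, so $t_j\ge t_i$, and (C3) gives $p(f)=w'_j(f)>2t_i$. Thus $f$ was sold, and the decrease is exactly $2t_i\le2t_j$.

\medskip\noindent
\textbf{Preparation for Cases 2 and 3.}
Now assume that no agent accepts a single good. Then all weights of each agent $j$ are below $2t_j$, so the second alternative in (C3) never occurs. Let $d$ be an agent with the largest $t_d$. Let $E$ be the set of loose goods of weight greater than $t_d$ in her $k$-certificate. By (C3),
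\[
p(g)=w_d(g)>t_d\qquad\text{for every } g\in E .
\]
If $E\neq\emptyset$, choose $f\in E$, sell it, and put the proceeds in the pool. For an unserved agent $j$, (C3) and $t_j\le t_d$ give
\[
w'_j(f)\le\max\{t_j,p(f)\}=p(f),
\]
so the sale does not decrease $w'_j(R)+P$. As $w'_j\le\bar v_j$, condition~\eqref{eq:loss} will hold if each bundle that we hand out has value at most $2t_j$ to every unserved $j$.

\medskip\noindent
\textbf{Case 2: $|E|\ge2$.}
Choose $e\in E\setminus\{f\}$. Let $x$ be the minimum of $2t_j-\bar v_j(e)$ over all $k$ agents $j$, and let agent $i$ attain it. Then
\[
0<x\le2t_d-p(e)<t_d<p(f),
\]
so the pool has enough money to give $i$ the bundle $(\{e\},x)$. By the choice of $x$, its value is exactly $2t_i$ to $i$, and at most $2t_j$ to every other agent $j$. Here $s=1$.

\medskip\noindent
\textbf{Case 3: $|E|\le1$.}
Use the $k$-certificate of $d$, with no bin opened. The sale, if there was one, replaced a loose good by its weight in money. So her $k$ bins are intact, (C1) still holds, and every remaining loose good has weight at most $t_d$. Split the money into finitely many coins, each of amount (and weight) at most $t_d$.

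While some bin has weight below $2t_d$ and a loose good or coin remains, move one into that bin. Every bin stays below $3t_d$. If some bin ended below $2t_d$, the whole pool would be in the bins, with total weight less than $2t_d+3(k-1)t_d=(3k-1)t_d$. This contradicts (C1). Hence the bins become $k$ disjoint bundles that $d$ accepts.

Hand out the $s\ge1$ bundles matched by Lemma~\ref{lem:match}, and leave the contents of the others in the pool. No unserved agent $j$ accepts a matched bundle, so each has value less than $2t_j$ to her. This proves~\eqref{eq:loss} in the last case. \qed
\end{proof}

\section{Discussion}

The constant $3k-1$ in (C1) cannot be lowered in Proposition~\ref{prop:main}. Take $k$ agents with $t_i=1$, no money, empty bins, and $3k-1$ loose goods, each of price $0$ and of value and weight $1-\varepsilon$ for all agents. An acceptable bundle needs three goods, so at most $k-1$ agents can be served.

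This example limits our invariant, and does not show that Theorem~\ref{thm:main} is tight. For two agents the full MMS is attainable, and for three agents the best ratio lies between $\frac34$ and $\frac{11}{12}$~\cite{FG}. We do not know whether some constant larger than $\frac23$ can be guaranteed for all $n$ when selling is allowed.

\begin{thebibliography}{99}

\bibitem{AS}
Aigner-Horev, E., Segal-Halevi, E.: Envy-free matchings in bipartite graphs and their applications to fair division. arXiv:1901.09527 (2019)

\bibitem{BK}
Barman, S., Krishnamurthy, S.K.: Approximation algorithms for maximin fair division. arXiv:1703.01851 (2017)

\bibitem{BLL}
Bei, X., Liu, S., Lu, X.: Fair division with subjective divisibility. Games and Economic Behavior \textbf{151}, 127--147 (2025)

\bibitem{Feige}
Feige, U.: A lone divider allocation algorithm with subjective divisibility. arXiv:2608.26801 (2026)

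\bibitem{FG}
Feige, U., Gafni, Y.: Fair allocation with optional selling. arXiv:2608.24600 (2026)

\bibitem{FGr}
Feige, U., Grinberg, V.: Approximate MMS allocations for large number of agents. arXiv:2611.33051 (2026)

\bibitem{GMT}
Garg, J., McGlaughlin, P., Taki, S.: Approximating maximin share allocations. In: Symposium on Simplicity in Algorithms (2019)

\bibitem{GHSSY}
Ghodsi, M., Hajiaghayi, M., Seddighin, M., Seddighin, S., Yami, H.: Fair allocation of indivisible goods: Improvements and generalizations. In: ACM Conference on Economics and Computation (2018)

\bibitem{HZ}
Huang, X., Zhou, S.: A strongly polynomial-time 7/9-approximation algorithm for maximin share allocations. arXiv:2511.13056 (2025)

\bibitem{Kuhn}
Kuhn, H.W.: On games of fair division. In: Essays in Mathematical Economics in Honor of Oskar Morgenstern. Princeton University Press (1967)

\bibitem{LLTWZ}
Lin, Z., Liu, S., Tao, B., Wu, X., Zhang, Y.: $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052 (2026)

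\bibitem{PW}
Procaccia, A.D., Wang, J.: Fair enough: Guaranteeing approximate maximin shares. In: ACM Conference on Economics and Computation, pp.~675--692 (2014)

\end{thebibliography}

\end{document}
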